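# Assortment Selection Under Multiattribute Tree Preferences: The Exact Approximation Threshold with One Deep Hierarchy

Claude

*Autonomous unpublished manuscript*

Optimal assortments can be computed efficiently when customers substitute along a single line or tree of products. We study the case of a fixed number of attributes, each with its own hierarchy. Each hierarchy comes from a class of trees closed under deleting nodes. Customers prefer more specialized products, resolve conflicts between attributes as they wish, and may stop substituting at any point. We measure profit relative to the empty assortment, and we assume that no sale is worse than a lost sale and that P ≠ NP. The problem is then solvable in polynomial time if and only if at most one hierarchy has unbounded size. When exactly one hierarchy has unbounded height, we determine the best polynomial-time approximation ratio exactly: it is an integer, obtained by multiplying together one explicit parameter for each of the other attributes. A dynamic program attains this ratio with fixed costs and substitution penalties, and no efficient algorithm improves on it even without them. For example, adding $k$ attributes, each with one generic value and arbitrarily many special values, to one-way substitution gives a threshold of exactly $2^k$.

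## 1. Introduction

Consider a retailer who sells power adapters. A customer who needs 45 watts can use any adapter of at least that wattage, so wattage alone leads to one-way substitution. But the connector may be universal or made for one device, and the plug may be universal or made for one country. When his ideal adapter is missing, the customer can compromise on any of the three attributes.

Honhon et al. (2012) give exact assortment algorithms for one-way substitution and for two tree models of nested attributes, the intree and the outtree. Paul et al. (2018) solve a more general single-tree model in polynomial time. These methods place all products on one line or one tree. We ask what can be computed when there is one hierarchy per attribute.

A simple approach is to designate one attribute as the main one and to fix the degree of specialization in all the others. Our retailer could, for instance, consider only adapters with a device-specific connector and a universal plug. What remains is a collection of independent single-attribute problems. There are four such restrictions, and the best of them earns at least a quarter of the optimal revenue.

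This approach ignores most of the products, so one might expect to improve on it. Our main result is that this is impossible unless P = NP: one quarter is the best guarantee available in polynomial time. More generally, Theorem 1 gives the exact threshold whenever one hierarchy can be arbitrarily deep and the others have bounded height. An attribute with boundedly many values does not affect the threshold. An attribute that allows every hierarchy with at most $h$ levels, and no deeper one, multiplies it by $h$. If the main hierarchy can be any tree, the same threshold holds for outtrees, and it holds even when every customer buys the cheapest suitable product within his budget (Theorem 2).

For unrestricted rankings of $n$ products, Aouad et al. (2018) show that approximation within $n^{1-\delta}$ is NP-hard. The known general guarantees deteriorate with the range of margins (Berbeglia and Joret 2020) or with the length of the lists (Feldman et al. 2019). Ours depends on neither. Aouad et al. (2021) give exact dynamic programs for several consider-then-choose structures, including laminar consideration sets. The closest multiattribute work that we know is by Chalermsook et al. (2012), who study pricing when every attribute is linearly ordered. They obtain sublinear approximation ratios and prove APX-hardness for four attributes. For pricing with short lists, Chalermsook et al. (2013) determine the exponent of the best ratio as a function of list length. None of these results gives matching constants for the models considered here.

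Our dynamic program extends the single-tree recursions cited above, and the main work lies in the lower bound. It uses a theorem of Chan (2016) to obtain a hardness statement in the spirit of the quasirandom proof systems of Khot (2006). It also borrows geometrically spaced margins from Aouad et al. (2018) and the generalized inner product from Babai et al. (1992).

Section 2 defines the model. Section 3 presents the algorithm and the lower bounds, and §4 concludes. Proofs are in the appendix.

## 2. Model

There are $n$ products and $d$ attributes. The values of attribute $i$ are the nodes of a rooted tree $T_i$, whose root is the most general value. A product has one value for each attribute, and distinct products have distinct tuples of values. We count a node among its own ancestors. Product $j'\ne j$ is *more specialized* than $j$ if, in every attribute, the value of $j$ is an ancestor of the value of $j'$.

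A customer has a *profile* $u=(u_1,\ldots,u_d)$, with $u_i\in T_i$. A product *fits* him if its value is an ancestor of $u_i$ for every $i$. He orders the products that fit him, and his *type* $\tau$ is an initial segment of that order. We consider two models.

- In the *intree model*, a more specialized product must come before a more general one.
- In the *outtree model*, it must come after.

Incomparable products may be ordered differently by different customers. A customer buys the first offered product in his type, if there is one. For $d=1$, the intree model contains the intree and one-way substitution models of Honhon et al. (2012), and the outtree model contains their outtree model. Unlike their intree model, ours lets customers stop before the root.

Let $\alpha_\tau$ be the proportion of type $\tau$. We use the cost structure of Honhon et al. (2012). Product $j$ has margin $\pi_j$, and every offered product costs $K\ge0$. A customer who buys his $k$th choice causes a penalty $f(k)$, and one who buys nothing causes a penalty $p$. Let $g_\tau(S)=\pi_j+p-f(k)$ if type $\tau$ buys $j$ from $S$ as his $k$th choice, and let $g_\tau(S)=0$ if he buys nothing. The profit of $S$ in excess of the profit of the empty assortment is

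$$
\Phi(S)=\sum_\tau\alpha_\tau g_\tau(S)-K|S|. \tag{1}
$$

This is the profit itself when $p=0$. We assume throughout that

$$
g_\tau(S)\ge0\quad\text{for all }\tau\text{ and }S. \tag{2}
$$

This holds, for example, if margins are nonnegative and $p\ge\max_k f(k)$. An algorithm has *ratio* $\rho$ if it always returns a set $S$ with $\rho\,\Phi(S)\ge\max_{S'}\Phi(S')$. The *revenue problem* is the case $K=p=0$ and $f\equiv0$. The input lists the trees, the products, and the types with their profiles.

The *height* of a tree is the largest number of nodes on a path from the root. A tree $T$ *contains* a tree $T'$ if some subset of its nodes, with the inherited ancestor relation, is isomorphic to $T'$. A nonempty class of trees is *hereditary* if it includes every tree contained in one of its members. For a hereditary class $\mathcal C$ of bounded height, define its *rank* by

$$
r(\mathcal C)=\max\{r:\ \mathcal C\text{ includes every tree of height at most }r\}.
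$$

**Example 1.** The class of all trees of height at most $h$ has rank $h$. The case $h=2$ describes an attribute with one generic value and any number of special values. A finite class has rank 1. The trees of height at most 3 in which every nonroot node has at most five children form a class of rank 2. The class of paths, which describes one-way substitution, has unbounded height.

## 3. Optimization

Fix $d$ and hereditary classes $\mathcal C_1,\ldots,\mathcal C_d$, and consider the instances with $T_i\in\mathcal C_i$ for all $i$. When $\mathcal C_1,\ldots,\mathcal C_{d-1}$ have bounded height, we call $d$ the *main attribute* and the others *side attributes*, and we write

$$
r_i=r(\mathcal C_i),\qquad W=\prod_{i<d}r_i .
$$

**Theorem 1.** *Consider the intree model under assumption (2), and suppose that P ≠ NP.*

*(a) If $\mathcal C_d$ is the only class of unbounded height, the best constant ratio achievable in polynomial time is exactly $W$.*

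*(b) If at least two classes have unbounded height, ratio $n$ is achievable in polynomial time, and ratio $n^{1-\delta}$ is not, for any $\delta>0$.*

*(c) For any choice of the classes, an optimal assortment can be found in polynomial time if and only if at most one class is infinite.*

*All the lower bounds hold for the revenue problem.*

The threshold in part (a) does not depend on disagreement among customers, provided that the main hierarchy can branch.

**Theorem 2.** *Assume (2) and P ≠ NP. Let $\mathcal C_d$ be the class of all trees, and let the other classes have bounded height. In both the intree and the outtree model, the best constant ratio achievable in polynomial time is exactly $W$. The lower bound holds for the revenue problem in which margins equal prices and every customer buys the cheapest offered product that fits him, if it is within his budget.*

### 3.1. The Slicing Algorithm

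We first merge the parts of a hierarchy that branch only a bounded amount.

**Lemma 1.** *For every hereditary class $\mathcal C$ of bounded height there is a constant $\kappa$ with the following property. Every $T\in\mathcal C$ can be partitioned in polynomial time into blocks of at most $\kappa$ nodes, each with a grade in $\{1,\ldots,r(\mathcal C)\}$, so that a path from the root meets at most one block of each grade.*

Apply Lemma 1 to each side attribute. A *slice* consists of all products with a given vector of grades, so there are $W$ slices. A *group* consists of all products with a given vector of blocks. The products of a slice that fit a given customer all belong to one group. The groups within a slice can therefore be optimized separately.

Fix a group, and let $\Sigma$ be the set of tuples of side values that occur in it. The size of $\Sigma$ is bounded by a constant. For a node $v\in T_d$ and $\sigma\in\Sigma$, consider the offered products with side values $\sigma$ whose main value is an ancestor of $v$. Their *leader* is the deepest one in the intree model and the shallowest one in the outtree model.

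A state $\ell$ records a leader, or the absence of one, for each $\sigma$. Let $J_v$ be the set of products of the group with main value $v$. For $R\subseteq J_v$, let $\ell\oplus R$ be the state after $R$ is offered. Treating a state as a set of products, define

$$
V(v,\ell)=\max_{R\subseteq J_v}\Big\{-K|R|+\sum_{\tau:\,u_d(\tau)=v}\alpha_\tau g_\tau(\ell\oplus R)+\sum_{w\text{ child of }v}V(w,\ell\oplus R)\Big\}. \tag{3}
$$

**Algorithm 1 (Slicing)**

1. For every group, evaluate (3) from the leaves upward, and recover an assortment attaining $V(\text{root},\varnothing)$.
2. For every slice, take the union of the assortments of its groups.
3. Return the best of these $W$ assortments.

**Proposition 1.** *If the side classes have bounded height, Algorithm 1 runs in polynomial time and has ratio $W$, in both models and for any main tree.*

When $\mathcal C_i$ is the class of all trees of height at most $r_i$, single nodes can serve as blocks, graded by depth. If this holds for every side attribute, (3) has at most $n+1$ states per node.

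### 3.2. Two Tools for the Lower Bound

To show that Algorithm 1 is optimal, we need instances in which each slice can earn about one unit on its own. It must be hard to decide whether all the slices can earn this amount together, or whether every gain in one slice is offset by an equal loss in the others.

The first tool supplies this one-for-one trade-off. We write $\mu(F)$ for the expectation of a function $F$ under a distribution $\mu$, and $\mathbb F_N$ for the integers modulo a prime $N$.

**Lemma 2.** *For every $\varepsilon\in(0,1)$ and integer $W\ge1$, there is an integer $L$ such that the following problem is NP-hard for every constant $N_0$. The input explicitly lists a finite set $\Omega$, a distribution $\nu$ on $\Omega$, a prime $N\ge N_0$, and a distribution $\nu_{z,c}$ on $\Omega^W$ for each test $z\in\mathbb F_N$ and each label $c\in\{1,\ldots,L\}$. The task is to distinguish two cases.*

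- **Yes.** *There is a set $A\subseteq\Omega$ with $\nu(A)\le\varepsilon$ such that all but an $\varepsilon$ fraction of the tests $z$ have a label $c(z)$ with $\nu_{z,c(z)}(A^W)=1$.*
- **No.** *Every function $F:\Omega^W\to[0,1]$ satisfies $\frac1N\sum_z\Delta_z(F)\le\varepsilon$, where*
$$
\Delta_z(F)=\max_c\big(\nu_{z,c}(F)-\nu^{\otimes W}(F)\big)^+ .
$$

In our instances, choosing a label means choosing which customers a product will serve. In the Yes case, these customers can be confined to a small set, and cheaper products can be withdrawn from that set at little cost. In the No case, they meet cheaper products almost as often as random customers do.

The No case requires $F$ to be independent of the test. With several side attributes, the cheaper slices may jointly determine the test used by a more expensive one. The second tool shows that this does no harm as long as each cheaper slice lacks one piece of the information.

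Let $m=2^{d+2}$ and $1\le k\le d$. For vectors $s_1,\ldots,s_k\in\mathbb F_N^m$, called *shares*, put

$$
G(s_1,\ldots,s_k)=\sum_{h=1}^m\prod_{i=1}^k s_{i,h}\in\mathbb F_N .
$$

A *cylinder function* is a product $\prod_{i=1}^k Z_i$ of $[0,1]$-valued functions of the shares, where $Z_i$ does not depend on $s_i$. A *cylinder mixture* is a convex combination of cylinder functions. Products of cylinder mixtures are again cylinder mixtures.

**Lemma 3.** *Let $N\ge d^2$ be prime, and let $Z_z$ be a cylinder mixture for each $z\in\mathbb F_N$. For uniformly random shares $s$,*

$$
\Big|\,\mathbb E\,Z_{G(s)}(s)-\frac1N\sum_z\mathbb E\,Z_z(s)\Big|\le\frac1N .
$$

### 3.3. Optimality of the Slicing Algorithm

Let $W\ge2$. We turn an instance of Lemma 2 into a revenue problem with one *layer* of products for each slice. List the vectors in $\prod_{i<d}\{0,\ldots,r_i-1\}$ in lexicographic order as $\lambda^1,\ldots,\lambda^W$. Then $\lambda^1=0$, and

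$$
a<b\quad\Longrightarrow\quad\lambda^b_i>\lambda^a_i\ \text{ for some }i. \tag{4}
$$

**Side trees.** For each layer $b\ge2$ and each $i$ with $\lambda_i^b\ge1$, introduce a share $s_{b,i}\in\mathbb F_N^m$. Let $s$ denote an assignment of values to all shares, and let $z_b(s)$ be $G$ applied to the shares of layer $b$.

A node of $T_i$ at depth $h\in\{0,\ldots,r_i-1\}$ is an assignment of values to the shares $s_{b,i}$ with $\lambda^b_i\le h$. Its parent omits the shares with $\lambda_i^b=h$. This tree has height $r_i$, so it belongs to $\mathcal C_i$.

Let $X_a(s)$ be the tuple of nodes that $s$ determines at depths $\lambda^a_1,\ldots,\lambda^a_{d-1}$. It includes every share of layer $a$. By (4), it omits at least one share of each layer $b>a$.

**Main tree.** For $y\in\Omega^W$, write $y_{\ge a}=(y_a,\ldots,y_W)$. For each $a$ and each $y_{\ge a}$, create a path $Q(y_{\ge a})$ of $L$ nodes. Attach it below the bottom node of $Q(y_{\ge a+1})$, or below the root if $a=W$. Number its nodes $1,\ldots,L$, going upward in the intree model and downward in the outtree model.

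**Products.** A *cell* of layer $a$ is a pair $(X_a(s),y_{\ge a})$. It has one product for each label $c$. This product has side values $X_a(s)$, and its main value is node $c$ of $Q(y_{\ge a})$. Its price and margin are

$$
\pi(a,c)=M^{(a-1)L+c},\qquad M=\lceil WL/\varepsilon\rceil .
$$

**Customers.** There is a customer for each $(b,c,s,y)$. His profile consists of the leaves of the side trees determined by $s$ and the bottom node of $Q(y_{\ge1})$. The products that fit him are those in the $W$ cells $(X_a(s),y_{\ge a})$. He ranks them by increasing price and stops at his budget $\pi(b,c)$. Define

$$
\omega(b,c,s,y)=\Pr(s)\;\nu_{z_b(s),c}(y_1,\ldots,y_{b-1})\prod_{a\ge b}\nu(y_a). \tag{5}
$$

Here $s$ is uniform, and the middle factor is the marginal on the first $b-1$ coordinates, taken to be 1 when $b=1$. The customer has mass $\omega(b,c,s,y)/\pi(b,c)$. We leave the masses unnormalized, since rescaling them does not affect ratios.

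These rankings are admissible. Take two products that fit the same customer and lie in layers $a<b$. The first is deeper in the main tree, and the second is deeper in some side tree, so they are incomparable. Within a cell, the numbering of the path gives the required order. The instance has polynomial size because $d$, $W$, $L$ and $m$ are constants.

**Proposition 2.** *For a sufficiently large constant $N_0$, the optimal revenue is at least $W(1-3\varepsilon)$ in the Yes case and at most $1+5W\varepsilon$ in the No case.*

Letting $\varepsilon$ tend to zero gives Theorem 2. For Theorem 1(a), the class $\mathcal C_d$ might include only paths, so one more step is needed.

**Lemma 4.** *In the intree version of the construction, replace the main tree by the path that lists its nodes in depth-first preorder. Keep every customer's profile and list. The result is again an instance of the intree model.*

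### 3.4. Other Combinations of Hierarchies

Two direct reductions cover the remaining cases.

**Proposition 3.** *Consider the revenue problem in the intree model.*

*(a) If two classes have unbounded height, every ranking-based revenue problem is a special case, with the same number of products.*

*(b) If two classes include all trees of height 2, finding an optimal assortment is NP-hard.*

Part (a) relies on the freedom of customers to order incomparable products differently.

## 4. Conclusion

Table 1 summarizes the results for the intree model.

**Table 1. Best Polynomial-Time Ratio, Assuming (2) and P ≠ NP**

| Hereditary classes of hierarchies | Ratio |
|---|---|
| At most one is infinite | 1 |
| Exactly one has unbounded height | Exactly the product of the ranks of the others |
| At least two have unbounded height | At most $n$, and not $n^{1-\delta}$ for any $\delta>0$ |
| All have bounded height, and at least two are infinite | At most the product of all ranks but the largest; exact solution is NP-hard |

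For a retailer, attributes with a fixed number of values lengthen the computation but leave the problem solvable. Further attributes with many special values and a generic alternative have a different effect. Once there is a deep hierarchy, each of them halves the attainable worst-case guarantee.

Two questions remain open. We have not determined the exact threshold in the last row of Table 1, since our construction needs a main hierarchy whose height grows as $\varepsilon$ decreases. We also do not know the threshold when all customers continue to the most general product, because the construction uses their willingness to stop. Our lower bounds concern worst-case instances with very large constants, and they do not exclude better performance on fitted models.

## Appendix. Proofs

**Proof of Lemma 1.** Let $r=r(\mathcal C)$, and let $H$ bound the heights in $\mathcal C$. Some tree of height at most $r+1$ is missing from $\mathcal C$. Hence, for some $B\ge2$, no member of $\mathcal C$ contains the complete $B$-ary tree of height $r+1$.

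Let the grade of a node be the greatest height of a complete $B$-ary tree contained in the subtree rooted at that node. Grades lie in $\{1,\ldots,r\}$ and can be found by enumerating node sets of constant size. They do not increase along a path from the root. Take as blocks the connected components of nodes of equal grade. A path from the root then meets at most one block of each grade.

Suppose that a block of grade $h$, viewed as a tree, has $B$ or more leaves. The subtrees of $T$ rooted at these leaves are disjoint, and each contains a complete $B$-ary tree of height $h$. Together with the top node of the block, they contain one of height $h+1$, a contradiction. Each block therefore has at most $BH$ nodes. ∎

**Proof of Proposition 1.** Fix an assortment within a group, and suppose that a customer with profile $u$ buys product $j$, which has side values $\sigma$. The leader for $\sigma$ at $u_d$ also fits him. If it differed from $j$, it would precede $j$ in his list. Thus $j$ is a leader, and his contribution is determined by the state at $u_d$.

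By induction from the leaves, (3) gives the largest total contribution of the customers whose main value lies in the subtree rooted at $v$, net of the fixed costs incurred there, given the incoming state $\ell$. Step 1 is therefore optimal for each group. There are at most $(n+1)^{|\Sigma|}$ states and $2^{|\Sigma|}$ choices per node, so the time is polynomial. Since $\Phi$ is additive over the groups of a slice, Step 2 is optimal for each slice.

Let $S^*$ be optimal, and let $S_1,\ldots,S_W$ be its intersections with the slices. A customer who buys $j$ from $S^*$ also buys $j$ from the set $S_a$ that contains it. By (2), his contributions under the other sets are nonnegative. Fixed costs are additive, so

$$
\Phi(S^*)\le\sum_{a=1}^W\Phi(S_a). \tag{6}
$$

The best slice therefore earns at least $\Phi(S^*)/W$. ∎

**Proof of Lemma 2.** We use the following result.

*Theorem (Chan 2016, Theorem 1.1).* Let $\Gamma$ be a finite abelian group, let $q\ge3$, and let $D$ be a proper subgroup of $\Gamma^q$ such that any two coordinates of a uniform element of $D$ are independent and uniform. Consider systems of constraints

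$$
(x_{v_1}-\beta_1,\ldots,x_{v_q}-\beta_q)\in D,
$$

each on $q$ distinct $\Gamma$-valued variables, with constants $\beta_i\in\Gamma$. For every $\eta>0$, it is NP-hard to distinguish systems in which some assignment satisfies at least a $1-\eta$ fraction of the constraints from systems in which every assignment satisfies at most a $|D|/|\Gamma|^q+\eta$ fraction.

Constraints may be repeated; weights can be replaced by repetitions at an arbitrarily small cost in $\eta$.

Set $\gamma=\varepsilon/(4W)$ and $t=\lceil(4W/\varepsilon)^2\rceil$. Choose a prime $q\ge\max\{3,1/\varepsilon\}$ so large that

$$
2Wt\,q^{2Wt+2}e^{-2\gamma^2q}\le\varepsilon/4. \tag{7}
$$

Apply the theorem with

$$
\Gamma=\mathbb F_q,\qquad D=\{(\xi+\zeta i)_{i=1}^q:\ \xi,\zeta\in\mathbb F_q\},\qquad \eta=\min\{q^{2-q},\ \varepsilon/(2Wt)\}.
$$

Here $|D|=q^2$. In the No case, every assignment satisfies at most a $2q^{2-q}$ fraction of the constraints.

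*Construction.* Let $\Omega$ consist of all pairs $(v,x)$ of a variable and a value. For a constraint $C$ and a word $w\in D$, let $\mu_{C,w}$ be uniform on the $q$ pairs $(v_i,\beta_i+w_i)$. Let $\mu_C$ be uniform on $\{v_1,\ldots,v_q\}\times\mathbb F_q$, and let $\nu$ be the average of $\mu_C$ over all constraints.

A test $z$ is a $W\times t$ array of constraints $(C_{ah})$. A label $c$ is a $W\times t$ array of words $(w_{ah})$, so $L=q^{2Wt}$. Put

$$
\rho_a=\frac1t\sum_{h=1}^t\mu_{C_{ah},w_{ah}},\qquad \bar\rho_a=\frac1t\sum_{h=1}^t\mu_{C_{ah}},\qquad \nu_{z,c}=\rho_1\otimes\cdots\otimes\rho_W .
$$

We first analyze a uniformly random array of constraints. We index the tests by $\mathbb F_N$ at the end.

*Yes case.* Let $A$ consist of the variable–value pairs of an assignment that satisfies at least a $1-\eta$ fraction of the constraints. Then $\nu(A)=1/q\le\varepsilon$. With probability at least $1-Wt\eta\ge1-\varepsilon/2$, the assignment satisfies every constraint of the test. The corresponding words form a label with $\nu_{z,c}(A^W)=1$.

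*No case.* We first show that every $\varphi:\Omega\to[0,1]$ satisfies

$$
\Pr_C\Big[\max_{w\in D}\mu_{C,w}(\varphi)>\mu_C(\varphi)+\gamma\Big]\le2q^2e^{-2\gamma^2q}. \tag{8}
$$

Independently for each variable $v$, choose the value $x$ with probability proportional to $e^{4\gamma\varphi(v,x)}$. Let $\bar\varphi(v)$ be the average of $\varphi(v,\cdot)$. Hoeffding's lemma gives

$$
\frac1q\sum_xe^{4\gamma\varphi(v,x)}\le e^{4\gamma\bar\varphi(v)+2\gamma^2}.
$$

Hence $v$ receives $x$ with probability at least $q^{-1}\exp\{4\gamma(\varphi(v,x)-\bar\varphi(v))-2\gamma^2\}$.

Suppose that $C$ belongs to the event in (8), with maximizing word $w$. Its variables receive the values $\beta_i+w_i$, which satisfy it, with probability at least

$$
q^{-q}e^{4\gamma^2q-2\gamma^2q}=q^{-q}e^{2\gamma^2q}.
$$

The expected fraction of satisfied constraints is at most $2q^{2-q}$, and (8) follows.

Now fix $F:\Omega^W\to[0,1]$. In $(\rho_1\otimes\cdots\otimes\rho_W)(F)$, replace $\rho_a$ by $\bar\rho_a$ for $a=1,\ldots,W$ in turn. Replacement $a$ lowers the value by $\rho_a(\varphi)-\bar\rho_a(\varphi)$, where $\varphi$ is obtained by integrating $F$ over the other coordinates. Given the constraints in the other rows, there are at most $L$ possibilities for $\varphi$ as the label varies. None of them depends on the constraints in row $a$.

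Apply (8) to each of these functions, each of the $t$ constraints in the row, and each of the $W$ rows. By (7), with probability at least $1-\varepsilon/4$,

$$
\max_c\nu_{z,c}(F)\le(\bar\rho_1\otimes\cdots\otimes\bar\rho_W)(F)+W\gamma .
$$

Next replace each $\bar\rho_a$ by $\nu$ in turn. Given the other rows, each change is the deviation of an average of $t$ independent $[0,1]$-valued variables from its mean. Its expected absolute value is at most $1/\sqrt t$. Therefore

$$
\mathbb E_z\,\Delta_z(F)\le\varepsilon/4+W\gamma+W/\sqrt t\le3\varepsilon/4 .
$$

*Indexing.* Let $E$ be the number of arrays of constraints, which is polynomial. Choose the least prime $N\ge\max\{N_0,4E/\varepsilon\}$, and assign array number $z\bmod E$ to $z\in\{0,\ldots,N-1\}$. The resulting distribution is within $E/N\le\varepsilon/4$ of uniform in total variation. Both conclusions follow. ∎

**Proof of Lemma 3.** This is the argument of Babai et al. (1992), carried out over $\mathbb F_N$. Let $Z$ be a cylinder function and $\chi$ a nontrivial additive character. Apply the Cauchy–Schwarz inequality once for each share. Application $i$ duplicates $s_i$ and removes the factors $Z_i$, which do not depend on it. With $s^0$ and $s^1$ independent and uniform, this gives

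$$
\begin{aligned}
|\mathbb E\,Z\chi(G)|^{2^k}
&\le\mathbb E\,\chi\Big(\sum_{e\in\{0,1\}^k}(-1)^{e_1+\cdots+e_k}G(s_1^{e_1},\ldots,s_k^{e_k})\Big)\\
&=\mathbb E\,\chi\Big(\sum_{h=1}^m\prod_{i=1}^k(s^0_{i,h}-s^1_{i,h})\Big).
\end{aligned}
$$

The last expectation factors over $h$. Averaging over the last difference shows that each factor equals the probability that one of the first $k-1$ differences is zero. This probability is at most $d/N\le N^{-1/2}$. Since $m/2^k\ge4$, we obtain $|\mathbb E\,Z\chi(G)|\le N^{-2}$.

Expanding the indicator of $G=z$ in characters now gives

$$
\big|\mathbb E[Z\,\mathbf 1\{G=z\}]-\mathbb E[Z]/N\big|\le N^{-2}.
$$

The same bound holds for cylinder mixtures. Apply it to $Z_z$ and sum over $z$. ∎

**Proof of Proposition 2.** Define $\psi(x_0,\ldots,x_L)=\max_{1\le c\le L}(x_c-x_0)^+$. By the Weierstrass theorem, some polynomial $\tilde\psi$ is within $\varepsilon$ of $\psi$ on $[0,1]^{L+1}$. Let $\Lambda$ be the sum of the absolute values of its coefficients. It depends only on $L$ and $\varepsilon$. Take

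$$
N_0\ge\max\{d^2,\ 1/\varepsilon,\ \Lambda/\varepsilon\}.
$$

A customer who pays his full budget contributes $\omega(b,c,s,y)$ to revenue. One who pays less contributes at most $\omega(b,c,s,y)/M$. For each $(b,c)$, the weights (5) sum to 1. Purchases below budget therefore contribute at most $WL/M\le\varepsilon$ in total.

*Yes case.* Define $c(z)$ arbitrarily on the exceptional tests. In each cell of layer $b$ with $y_b\notin A$, offer only the product with label $c(z_b(s))$, using label 1 when $b=1$. This is well defined because $X_b(s)$ determines $z_b(s)$. Offer nothing in cells with $y_b\in A$.

Consider the customers $(b,c,s,y)$ for whom $c$ is this chosen label. For each $b$, their total weight is 1. Such a customer pays his full budget if $y_b\notin A$ and $y_a\in A$ for all $a<b$. The first condition fails on weight at most $\varepsilon$. The second can fail only if $z_b(s)$ is exceptional. By Lemma 3 with constant functions, this has probability at most $\varepsilon+1/N\le2\varepsilon$. Each layer thus earns at least $1-3\varepsilon$.

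*No case.* Fix any assortment. Let $o_a(s,y)$ indicate that the cell $(X_a(s),y_{\ge a})$ has an offered product, and put

$$
F_b=\prod_{a<b}(1-o_a).
$$

For fixed $s$ and $y_{\ge b}$, regard $F_b$ as a function of $(y_1,\ldots,y_{b-1})$, and hence as a function on $\Omega^W$ that ignores the remaining coordinates.

Customer $(b,c,s,y)$ pays his full budget only if $F_b=1$ and $c$ is the least offered label in his cell of layer $b$. For fixed $(b,s,y_{\ge b})$, at most one label qualifies. For $b\ge2$, the revenue from these payments is therefore at most

$$
\mathbb E\Big[o_b\max_c\nu_{z_b(s),c}(F_b)\Big]\le\mathbb E\big[o_b\,\nu^{\otimes W}(F_b)\big]+\mathbb E\,\Delta_{z_b(s)}(F_b). \tag{9}
$$

Here $s$ is uniform, and the coordinates of $y_{\ge b}$ are independent with law $\nu$. For $b=1$, the revenue is bounded by the first term on the right alone.

Since $o_b$ does not depend on $y_1,\ldots,y_{b-1}$, the first terms sum to

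$$
\mathbb E_{s,\;y\sim\nu^{\otimes W}}\sum_{b=1}^Wo_b\prod_{a<b}(1-o_a)\le1, \tag{10}
$$

because at most one summand is nonzero.

To bound the second term in (9), fix $y_{\ge b}$ and all shares except those of layer $b$. By (4), each factor $1-o_a$ with $a<b$ ignores at least one of the remaining shares. For each $(y_1,\ldots,y_{b-1})$, the value of $F_b$ is therefore a cylinder function of those shares. It follows that, for each fixed $z$, the quantities

$$
\nu^{\otimes W}(F_b),\ \nu_{z,1}(F_b),\ \ldots,\ \nu_{z,L}(F_b)
$$

are cylinder mixtures, and so is every monomial in them.

The value $\Delta_z(F_b)$ is $\psi$ applied to these quantities. Replace $\psi$ by $\tilde\psi$, apply Lemma 3 to each monomial, and then restore $\psi$. This gives

$$
\mathbb E\,\Delta_{z_b(s)}(F_b)\le\mathbb E\Big[\frac1N\sum_z\Delta_z(F_b)\Big]+2\varepsilon+\frac\Lambda N\le4\varepsilon .
$$

The last step applies the No case of Lemma 2 to each realization of $F_b$. Together with (10) and the purchases below budget, total revenue is at most $1+4W\varepsilon+\varepsilon\le1+5W\varepsilon$. ∎

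**Proof of Lemma 4.** Ancestors come first in preorder, so every listed product still fits its customer. It suffices to show that if $j$ is listed and $j'$ is a more specialized product that fits, then $j'$ is listed before $j$. The list can then be extended to an admissible order of all the products that fit.

Let $j$ and $j'$ belong to layers $a$ and $a'$. Their side values give $\lambda^{a'}\ge\lambda^a$ coordinatewise, so $a'\ge a$ by (4). The main node of $j'$ lies between that of $j$ and that of the customer in preorder. It therefore lies in the subtree of the original tree rooted at the node of $j$.

That subtree has no node of a layer greater than $a$, and its nodes of layer $a$ all lie on the same path $Q(y_{\ge a})$ as $j$. Thus $a'=a$. Both products fit the customer, so they have the same side values and belong to the same cell. Since $j'$ is deeper, it has a smaller label and is listed earlier. ∎

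**Proof of Proposition 3.** Give all but the two specified attributes a single value.

(a) A hereditary class of unbounded height includes all paths. Place product $j$ at depth $j$ on one path and at depth $n+1-j$ on the other. The products are pairwise incomparable, and all of them fit the deepest profile. Every list is therefore admissible.

(b) We reduce from maximum cut. The first tree has a leaf for each vertex $v$ of the graph, and the second has a leaf for each edge $e$. Create products $A_v=(v,\text{root})$ and $B_e=(\text{root},e)$ with margin 1, and a product $R=(\text{root},\text{root})$ with margin 2. Product $R$ comes last in every list that contains it, so we may assume that it is offered.

Let $a_v$ and $b_e$ indicate that $A_v$ and $B_e$ are not offered. The following lists are admissible and yield the stated revenue.

| List | Revenue | List | Revenue |
|---|---|---|---|
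| $(A_v)$ | $1-a_v$ | $(A_v,R)$ | $1+a_v$ |
| $(A_v,B_e)$ | $1-a_vb_e$ | $(A_v,B_e,R)$ | $1+a_vb_e$ |

Orient the edges arbitrarily. With nonnegative integer masses on these lists, we can make revenue equal to a known constant plus

$$
\sum_{e=(u,v)}(2b_e-1)(a_u-a_v).
$$

Maximizing over the $b_e$ leaves $\sum_{e=(u,v)}|a_u-a_v|$, which is the size of the cut defined by $a$. ∎

**Proof of Theorems 1 and 2.** Proposition 1 gives ratio $W$, and there is nothing more to prove about the threshold if $W=1$. Otherwise, let $\rho<W$, and choose $\varepsilon$ so that

$$
W(1-3\varepsilon)>\rho\,(1+5W\varepsilon).
$$

By Proposition 2, an algorithm with ratio $\rho$ would distinguish the two cases of Lemma 2. This proves Theorem 2. A hereditary class of unbounded height includes all paths, so Lemma 4 gives Theorem 1(a).

For part (b), the argument for (6), applied to single products, shows that the best assortment with at most one product has ratio $n$. The lower bound follows from Proposition 3(a) and the theorem of Aouad et al. (2018) that the general ranking-based revenue problem is NP-hard to approximate within $n^{1-\delta}$ for every $\delta>0$.

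For part (c), suppose first that at most one class is infinite. Choose the main attribute so that all side classes are finite. Then $W=1$, and Algorithm 1 is exact.

Now suppose that at least two classes are infinite. An infinite hereditary class of bounded height has nodes of arbitrarily large degree, so its rank is at least 2. If two or more classes have unbounded height, part (b) applies. If exactly one does, part (a) applies with $W\ge2$. If none does, Proposition 3(b) applies. ∎
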